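# Single-Item MCMC Sampling for Nonsymmetric Determinantal Point Processes with Nearly Linear Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonsymmetric determinantal point process (NDPP) is a distribution on subsets of $n$ items that can express both attraction and repulsion. For a kernel of rank $d$, Han, Gartrell, Dohmatob and Karbasi (2022) sample the size-$k$ version (the $k$-NDPP) after $O(nd^2)$ preprocessing. Their Markov chain takes about $k^2$ steps, each costing about $d^3$ times a squared condition number. We reduce the preprocessing to $O(nd\log n)$, which is optimal up to the logarithm, and the sampling time to $\widetilde O(kd^2)$, with no condition number. Our chain runs on Gaussian combinations of items, where changing one element at a time mixes in $\widetilde O(k)$ steps. An exact rounding procedure then turns the combinations back into items. Without preprocessing, the same method samples from a kernel of any rank using $\widetilde O(k)$ matrix-vector products, and we show that $\Omega(k)$ products are necessary. We also extend the method to NDPPs with no size constraint.

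**Table 1.** NDPP samplers for a rank-$d$ kernel. The quantities $\alpha$, $\kappa$ and $\sigma=\sigma_{\max}(X)$ depend on the data, and the second row assumes an orthogonality constraint. The pair-exchange chain takes $t_{\rm pair}\gtrsim k^2$ steps, $\bar k$ is the expected sample size, and $\omega$ is a matrix multiplication exponent.

| Algorithm | Task | Preprocessing | Sampling time |
|---|---|---|---|
| Cholesky, exact (Poulson, 2020; Han et al., 2022a) | NDPP | none | $O(nd^2)$ |
| Rejection, exact (Han et al., 2022a) | NDPP | $O(nd^2)$ | $O((k^3\log n+k^4+d)(1+\alpha)^d)$ |
| Pair exchange (Alimohammadi et al., 2021) | $k$-NDPP | none | $O(n^2k^3\,t_{\rm pair})$ |
| Tree-based pair exchange (Han et al., 2022b) | both | $O(nd^2)$ | $O((d^2\log n+d^3)(1+\sigma^2\kappa)^2\,t_{\rm pair})$ |
| **Theorem 6(a)** | $k$-NDPP | $O(nd\log n)$ | $\widetilde O(kd^2)$ |
| **Theorem 6(b)** | $k$-NDPP | none | $\widetilde O(ndk^{\omega-2})$ |
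| **Proposition 8** | NDPP | $\widetilde O(nd+d^\omega)$ | $\widetilde O((\bar k+1)d^2)$ |

## 1 Introduction

A determinantal point process (DPP) weights each subset of a ground set by a principal minor of a kernel matrix. A symmetric kernel makes items repel one another. Gartrell et al. (2019) studied kernels in which only the symmetric part is required to be positive semidefinite. These can also describe items that tend to occur together, such as complementary products.

Attraction makes sampling harder. If two items always appear together, a chain that replaces one item at a time can never remove them. The Markov chain Monte Carlo (MCMC) sampler of Alimohammadi et al. (2021) therefore exchanges pairs, and Han et al. (2022b) implemented its step in time sublinear in $n$. Three costs remain. Preprocessing takes $d$ times as long as reading the input, the bound on each step involves an unbounded condition number, and the number of steps is quadratic in $k$. Han et al. observed linear growth in $k$ on synthetic data and left a better mixing bound as an open problem.

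### 1.1 Contributions

We reduce all three costs by changing the ground set. A principal minor is a quadratic form in the feature vector of each item. Summing it over items therefore gives the same value as integrating it over random vectors with the same second moment. This has three consequences.

- **Exact rounding.** A sample from the NDPP on Gaussian combinations of items can be converted into a sample on the items themselves, with no error (Theorem 1).
- **Linear relaxation time.** On Gaussian combinations, the single-item Gibbs sampler has relaxation time at most $24k$ for every kernel (Theorem 3). The pair-exchange chain can have relaxation time $\Omega(k^2)$ (Proposition 7).
- **Nearly optimal access to the input.** Our main result, Theorem 6, gives the running times in Table 1. A first sample costs $\widetilde O(nd+kd^2)$ in total, which is nearly linear in the input size when $n\ge kd$. The preprocessing time and the number of matrix-vector products are both optimal up to logarithmic factors (Proposition 7).

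### 1.2 Related Work

For symmetric kernels, sublinear-time samplers use trees (Gillenwater et al., 2019) or intermediate samples (Dereziński, 2019). Anari, Liu and Vuong (2022) need $\widetilde O(nk^{\omega-1})$ preprocessing and $\widetilde O(k^\omega)$ time per sample, given access to kernel entries. For a factored kernel their method gives a first sample in time $\widetilde O(ndk^{\omega-2})$ (Dereziński and Yang, 2023). That analysis uses negative dependence, which NDPPs lack.

For NDPPs, the closest work is Han et al. (2022b). The best mixing bound we know for pair exchange is $O(k^2)$ times logarithmic terms (Anari et al., 2021; Anari, 2026). Given estimates of the marginals, the ground set can be reduced to $n^{1/2}\mathrm{poly}(k)$ items (Anari, Dereziński, Vuong and Yang, 2022; Anari, 2026).

Several of our tools have precedents. Gibbs sampling for symmetric continuous DPPs was analyzed by Rezaei and Oveis Gharan (2019), and determinant-weighted Gaussian vectors appear in Dereziński et al. (2019). We use the randomized Hadamard transform of Ailon and Chazelle (2009), and we undo it by the gate-by-gate principle that Bravyi et al. (2022) introduced for quantum circuits. The induction for the spectral gap follows Carlen et al. (2003) and Alev and Lau (2020). The new ingredients are the Gaussian lift of an NDPP and the proof that it reduces pairwise correlations from order $1/k$ to order $1/k^2$.

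## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$, and $L_S$ for the principal submatrix of $L$ on $S$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Running time counts exact operations on real numbers, including square roots and draws of uniform or Gaussian scalars. We fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied, and hence inverted, in time $O(m^\omega)$. The total variation (TV) error $\varepsilon$ and failure probability $\delta$ lie in $(0,1/2)$, and $\widetilde O$ hides powers of $\log(n/(\varepsilon\delta))$.

### 2.1 Nonsymmetric DPPs

Call a square matrix $A$ *accretive* if $A+A^\top\succeq0$. The eigenvalues of such a matrix have nonnegative real parts, and its principal minors are nonnegative. For an accretive $L$, the NDPP has $\Pr(S)\propto\det L_S$, and the $k$-NDPP is this law conditioned on $|S|=k$. We assume that this event has positive probability.

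We write $L=XWX^\top$, where $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$, the matrix $W$ is accretive, and $1\le k\le d\le n$. A general kernel is the case $X=I_n$. Put $C=X^\top X$.

We use one structural fact. The generating polynomial $g$ of a $k$-NDPP has no zero when all its variables have argument in $(-\pi/4,\pi/4)$ (Alimohammadi et al., 2021). By Anari (2026, Corollary 2), $\log g(\sqrt{z_1},\dots,\sqrt{z_n})$ is then concave on the positive orthant. Differentiating twice along $z_i=1+t\phi_i$ at $t=0$ gives

$$
\operatorname{Var}\Big(\sum_{i\in S}\phi_i\Big)\le2\sum_i\phi_i^2\Pr(i\in S)\qquad\text{for all }\phi\in\mathbb R^n.\tag{1}
$$

The results of Alimohammadi et al. alone give (1) with 4 in place of 2, which would change only our constants.

### 2.2 MCMC Sampling by Pair Exchange

The pair-exchange chain deletes two uniformly chosen items of $S$. It then inserts two items with probability proportional to the resulting determinant. Han et al. (2022b, Proposition 5) prove that, after $O(nd^2)$ preprocessing, $t_{\rm pair}$ steps take expected time

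$$
O\big(t_{\rm pair}\,(1+\sigma_{\max}(X)^2\kappa)^2\,(d^2\log n+d^3)\big).\tag{2}
$$

They take $t_{\rm pair}=O\big(k^2\log\frac1{\varepsilon\Pr(S_0)}\big)$, where $S_0$ is the initial set. The parameter $\kappa$ is a worst-case ratio between the skew-symmetric and symmetric parts of the conditional kernels. It cannot be bounded in terms of $n$, $d$ and $k$.

## 3 Single-Item MCMC Sampling for $k$-NDPPs

For $u_1,\dots,u_k\in\mathbb R^d$, define

$$
F(u_1,\dots,u_k)=\det\big[u_a^\top Wu_b\big]_{a,b\in[k]}.
$$

We call the $k$ argument positions *slots*. The function $F$ is nonnegative and symmetric, and it vanishes on linearly dependent vectors. Expanding along one row and column shows that it is a quadratic form in each slot. On the rows of $X$ indexed by $S$, it equals $\det L_S$.

Our algorithms repeat a single operation. A *duel* for slot $j$ between two candidates keeps the other slots fixed and places one candidate in slot $j$, with probability proportional to the resulting value of $F$. This is the acceptance rule of Barker (1965).

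### 3.1 Lifted Chain via Gaussian Combinations

Pad $X$ with zero rows so that it has $N<2n$ rows, where $N$ is a power of two. We will store matrices $X^{(0)},\dots,X^{(p)}$, each satisfying $X^{(\ell)\top}X^{(\ell)}=C$. A *particle* is a list $\theta=((i_1,\xi_1),\dots,(i_l,\xi_l))$ of indices and weights. Its vector is

$$
u(\theta)=\sqrt{N/l}\,\sum_{t=1}^l\xi_t\,x^{(p)}_{i_t}.
$$

Fresh particles have length $s$, a power of two, and independent standard Gaussian weights. We use two choices for their law $\nu$.

- **Dense law.** Take $p=0$, $X^{(0)}=X$, $s=N$ and $i_t=t$. No preprocessing is needed.
- **Subsampled law.** Take $p=\log_2N$, and let the indices $i_t$ be independent and uniform in $[N]$. Obtain $X^{(0)}$ by multiplying the rows of $X$ by independent random signs. Call $i<i'$ *$\ell$-partners* if $i-1$ and $i'-1$ differ only in their $\ell$th binary digit, and for such a pair set
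$$
x_i^{(\ell)}=\frac{x_i^{(\ell-1)}+x_{i'}^{(\ell-1)}}{\sqrt2},\qquad x_{i'}^{(\ell)}=\frac{x_i^{(\ell-1)}-x_{i'}^{(\ell-1)}}{\sqrt2}.
$$
These are the layers of the fast Hadamard transform. Computing and storing them takes $O(nd\log n)$ time and is the only preprocessing.

In both cases $\int uu^\top d\nu=C$, so $\int q\,d\nu=\sum_iq(x_i)$ for every quadratic form $q$. Applying this in each slot gives $\int F\,d\nu^k=k!\sum_{|S|=k}\det L_S>0$. The *lifted distribution* is

$$
\pi(d\theta_1,\dots,d\theta_k)\propto F(u(\theta_1),\dots,u(\theta_k))\,\nu(d\theta_1)\cdots\nu(d\theta_k).
$$

> **Algorithm 1: Lifted MCMC sampling**
> 1. Draw $\theta_1,\dots,\theta_k$ independently from $\nu$. If $F=0$, return an arbitrary set.
> 2. Repeat $t_{\rm iter}$ times: choose $j\in[k]$ uniformly, draw $\theta'\sim\nu$, and hold a duel for slot $j$ between $\theta_j$ and $\theta'$.
> 3. Return the output of Algorithm 2 on $\theta_1,\dots,\theta_k$.

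### 3.2 Exact Rounding

To return to the items, we first shorten each list to a single index. We then reverse the Hadamard transform one layer at a time.

> **Algorithm 2: Rounding**
> 1. Repeat $\log_2s$ times: for $j=1,\dots,k$, hold a duel for slot $j$ between the two halves of the list $\theta_j$.
> 2. Each list is now one pair $(i_j,\xi_j)$. Discard $\xi_j$ and put $x_{i_j}^{(p)}$ in slot $j$.
> 3. For $\ell=p,\dots,1$ and $j=1,\dots,k$: let $i'$ be the $\ell$-partner of $i_j$, hold a duel for slot $j$ between $x^{(\ell-1)}_{i_j}$ and $x^{(\ell-1)}_{i'}$, and set $i_j$ to the winning index.
> 4. Return $\{i_1,\dots,i_k\}$.

**Theorem 1.** *If the input of Algorithm 2 has law $\pi$, then its output is an exact sample from the $k$-NDPP with kernel $L$.*

The proof, in Appendix A.1, rests on the parallelogram law. It remains to bound the time that Algorithm 1 needs to approach $\pi$.

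## 4 Runtime Analysis

Given its indices, the vector of a fresh particle has law $\mathcal N(0,\Sigma)$, where $\Sigma=\frac Ns\sum_tx_{i_t}^{(p)}x_{i_t}^{(p)\top}$ and $\mathbb E\Sigma=C$. The analysis needs $\Sigma$ to be close to its mean.

**Definition 2.** Let $\widehat\Sigma=C^{-1/2}\Sigma C^{-1/2}$, acting on the range of $C$. A particle is *good* if $\|\widehat\Sigma-I\|\le1/25$, and *bad* otherwise. The law $\nu$ is *$\eta$-regular* if

$$
\operatorname{Var}\operatorname{tr}(B\widehat\Sigma)\le\frac{\|B\|_F^2}{100}\ \text{ for every matrix }B,\qquad\text{and}\qquad\mathbb E\big[(1+\|\widehat\Sigma\|)\mathbf 1_{\rm bad}\big]\le\eta .
$$

The dense law is $0$-regular, since it has $\Sigma=C$.

**Theorem 3.** *Let $\nu$ be $\eta$-regular with $\eta\le1/(50k)$. Then every bounded symmetric function $f$ satisfies*

$$
\operatorname{Var}_\pi f\le24k\;\mathbb E_\pi\operatorname{Var}(f\mid\theta_2,\dots,\theta_k).
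$$

*Thus the single-item Gibbs sampler for $\pi$, on unordered configurations, has relaxation time at most $24k$.*

*Proof Sketch.* A centered function $h$ of one particle interacts with the others only through the matrix $\Phi=\int h\,uu^\top d\nu$. In an eigenbasis of $\Phi$, the correlation $\mathbb E[h(\theta_1)h(\theta_2)]$ becomes a correlation in a discrete NDPP, which (1) controls. A Gaussian quadratic form of effective rank $k$ has relative fluctuations of order $k^{-1/2}$, and this gains a further factor of $k$. With $m$ free particles, the correlation is at most $3/(m(m-1))$. These numbers are summable, so induction on $m$ loses only a constant. Appendix A.2 gives the full proof.

A spectral gap gives fast mixing only from a good start. Independent particles provide one: outside an event of small probability, their density relative to $\pi$ is polynomial in $k/\varepsilon$. Set

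$$
\beta=(ek)^5(8/\varepsilon)^4,\qquad\eta_0=\frac{\varepsilon^2}{400k\beta^2},\qquad t_{\rm iter}=\Big\lceil384\,k\,\ln\frac5{\eta_0}\,\ln\frac{8\beta^2}{\varepsilon^2}\Big\rceil .
$$

**Theorem 4.** *If $\nu$ is $\eta_0$-regular, then after $t_{\rm iter}=O(k\log^2(k/\varepsilon))$ duels the state of Algorithm 1 is within TV distance $\varepsilon$ of $\pi$. With Gibbs updates in place of duels, $O(k\log(k/\varepsilon))$ steps suffice.*

**Lemma 5.** *With probability at least $1-\delta$ over the signs, simultaneously for all $k$ and $\varepsilon$, the subsampled law is $\eta_0$-regular for an explicit $s=O((d+\log(n/\delta))\log(d/\varepsilon))$.*

These are proved in Appendices A.3 and A.4. Together with Theorem 1, they give our main result.

**Theorem 6.**

**(a)** *A matrix $X\in\mathbb R^{n\times d}$ can be preprocessed in time $O(nd\log n)$ so that the following holds with probability at least $1-\delta$. For every accretive $W$, every $k$ and every $\varepsilon$, Algorithm 1 samples within TV distance $\varepsilon$ of the $k$-NDPP with kernel $XWX^\top$, in worst-case time*

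$$
O\Big(kd^2\log n+kd\big(d+\log\tfrac n\delta\big)\log^3\tfrac d\varepsilon\Big)=\widetilde O(kd^2).
$$

**(b)** *Let $L$ be any accretive $n\times n$ matrix, and let $\lambda=\log n+\log^2(k/\varepsilon)$. Without preprocessing, Algorithm 1 samples within TV distance $\varepsilon$ of its $k$-NDPP using $O(\lambda)$ products of $L$ with $n\times3k$ matrices and $O(nk^{\omega-1}\lambda)$ further operations. The total time is $O(ndk^{\omega-2}\lambda)$ for $L=XWX^\top$, and $O(n^2k^{\omega-2}\lambda)$ for a dense $L$.*

The proof is in Appendix A.5. Up to logarithms, part (a) divides the preprocessing time of Han et al. (2022b) by $d$, and the sampling bound (2) by $kd(1+\sigma_{\max}(X)^2\kappa)^2$. As with their tree, the stored data do not depend on $W$, which may change between samples.

We complement this with lower bounds, proved in Appendix A.6.

**Proposition 7.** *In (a) and (b), consider samplers with TV error at most $1/4$ on every input.*

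**(a)** *For $n>k$, a sampler that accesses $L$ only through products with $L$ and $L^\top$ needs more than $k/4$ matrix-vector products.*

**(b)** *For $k\le d/2$, a sampler must read $\Omega(nd)$ entries of $X$, counting preprocessing.*

**(c)** *For every even $k$, there is a kernel whose pair-exchange chain has relaxation time at least $k(k-1)/4$.*

## 5 Extension to Unconstrained NDPPs

Han et al. (2022b) first draw the size of the sample, using the eigenvalues of $WC$. Forming $C$ would exceed our preprocessing budget, so we only estimate the mean size $\bar k$, obtaining an integer $c$.

We then add $2w^2$ dummy items with an identity kernel, where $w$ is a little larger than $\sqrt{c+1}$, and sample a set of size $w^2+c$. The real part $S$ of this set has probability proportional to

$$
\det(L_S)\binom{2w^2}{w^2+c-|S|}.
$$

The binomial coefficient varies by at most a factor of 4 over the likely sizes, so a rejection step removes it.

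**Proposition 8.** *Given $X$, $W$ and $\varepsilon$, there is a preprocessing step that takes time $\widetilde O(nd+d^\omega)$ and succeeds with probability at least $1-\delta$. After it succeeds, each sample within TV distance $\varepsilon$ of the unconstrained NDPP takes time $\widetilde O((\bar k+1)d^2)$.*

The proof is in Appendix A.7.

## 6 Conclusion

Running the chain on Gaussian combinations of items removes the need to exchange pairs. It gives nearly linear mixing, nearly linear preprocessing and a nearly optimal number of matrix-vector products, for every accretive kernel. We do not claim that the per-sample time in Theorem 6(a) is optimal. The results are theoretical: the constants are not tuned, and we have not studied finite precision or run experiments.

## A Proofs

For a quadratic form $q$ and a particle $\theta$, we write $q(\theta)$ for $q(u(\theta))$.

### A.1 Proof of Theorem 1

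Fix all slots but one, and let $q\ge0$ be the quadratic form that $F$ induces in the remaining slot. Let $\nu_l$ be the law of a block chosen uniformly among the $s/l$ consecutive length-$l$ blocks of a fresh particle.

We claim that a duel in step 1 maps the measure $q\nu_l$ to $q\nu_{l/2}$. Let $\theta\sim\nu_l$ have halves $\theta',\theta''$ with vectors $a,b$, so that $u(\theta)=(a+b)/\sqrt2$. The image of $q\nu_l$ integrates a bounded function $\psi$ to

$$
\mathbb E\left[\frac{q(a+b)}2\cdot\frac{q(a)\psi(\theta')+q(b)\psi(\theta'')}{q(a)+q(b)}\right].
$$

If the denominator vanishes then so does $q(a+b)$, and the integrand is read as zero. Negating the weights of $\theta''$ preserves the law of $\theta$. In the term containing $\psi(\theta')$, we may therefore replace $q(a+b)$ by

$$
\tfrac12\big(q(a+b)+q(a-b)\big)=q(a)+q(b).
$$

The other term is handled symmetrically. The result is $\frac12\mathbb E[q(a)\psi(\theta')+q(b)\psi(\theta'')]=\int q\psi\,d\nu_{l/2}$, as claimed.

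The claim holds for every value of the other slots. Hence the joint law after step 1 is proportional to $F\,\nu_1^k$. Under $\nu_1$, the index is uniform and independent of the weight, and the weights enter $F$ only through the factor $\prod_j\xi_j^2$. After step 2, the indices therefore have probability proportional to $F(x^{(p)}_{i_1},\dots,x^{(p)}_{i_k})$.

For $\ell$-partners $i,i'$, the parallelogram law gives

$$
q(x_i^{(\ell)})+q(x_{i'}^{(\ell)})=q(x_i^{(\ell-1)})+q(x_{i'}^{(\ell-1)}).
$$

So a duel in step 3 maps the measure $i\mapsto q(x_i^{(\ell)})$ to $i\mapsto q(x_i^{(\ell-1)})$. The final indices have probability proportional to $F(x^{(0)}_{i_1},\dots,x^{(0)}_{i_k})$. Signs do not affect $F$, so this equals $\det L_{\{i_1,\dots,i_k\}}$ for distinct indices in $[n]$, and zero otherwise. ∎

### A.2 Proof of Theorem 3

Write $C=UU^\top$, where $U\in\mathbb R^{d\times r}$ has full column rank. Replacing $u$ by $U^+u$ and $W$ by $U^\top WU$ leaves $F$ unchanged. In this subsection and the next we may thus assume that $C=I_r$ and $\Sigma=\widehat\Sigma$.

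Let $h$ be a bounded function of a particle. Write $\Phi=\int h\,uu^\top d\nu=\sum_i\phi_ib_ib_i^\top$ with $(b_i)$ an orthonormal basis. Then every quadratic form $q$ satisfies

$$
\int hq\,d\nu=\sum_i\phi_i\,q(b_i).\tag{3}
$$

For $h=1$, this holds in every orthonormal basis, with all $\phi_i=1$.

Fix a list $A$ of $k-m$ vectors, and put $F_A=F(A,\cdot)$ and $Z_A=\int F_A\,d\nu^m$. If $Z_A>0$, we call $\pi_A=F_A\nu^m/Z_A$ a *link with $m$ particles*. Conditioning a link on one particle almost surely gives another link.

**Lemma 9.** *For any link and any orthonormal basis $(b_i)$, the formula $\mu(S)=m!\,F_A((b_i)_{i\in S})/Z_A$ defines a probability law on $m$-subsets of $[r]$ that satisfies (1). The $\nu$-density of one particle under $\pi_A$ is $u^\top Mu/m$, where $0\preceq M\preceq I$, $\operatorname{tr}M=m$ and $b_i^\top Mb_i=\mu(i\in S)$.*

*Proof.* Applying (3) with $h=1$ in all slots shows that $\mu$ has mass one. The one-particle density is a quadratic form, and (3) in the other $m-1$ slots gives $b_i^\top Mb_i=\mu(i\in S)$. Since the basis is arbitrary, the claims about $M$ follow.

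For (1), replace $W$ by $W+\tau I$ with $\tau>0$. Let $G$ be the matrix of products $u^\top(W+\tau I)u'$ among the vectors $A,b_1,\dots,b_r$. The vectors of $A$ are independent because $Z_A>0$, so the block $G_A$ is invertible. Its Schur complement $G'$ is accretive, since $v^\top G'v=y^\top Gy$ for $y=(-G_A^{-1}G_{A,A^c}v,\,v)$. The perturbed $\mu$ is the $m$-NDPP with kernel $G'$, so it satisfies (1). Now let $\tau\to0$. ∎

**Lemma 10.** *Let $a,b$ be jointly Gaussian centered vectors in $\mathbb R^r$, with $b$ not identically zero. Put $\rho=\mathbb E|b|^2/\|\operatorname{Cov}b\|$. Then*

$$
\mathbb E\frac{\langle a,b\rangle^2}{|b|^2}\le\frac{(\mathbb E\langle a,b\rangle)^2}{\mathbb E|b|^2}+\frac{2+2/e}{\rho}\,\mathbb E|a|^2 .
$$

*Proof.* Subtract $b\,\mathbb E\langle a,b\rangle/\mathbb E|b|^2$ from $a$. This lowers the left side by exactly the first term on the right, and it does not increase $\mathbb E|a|^2$. So assume that $\mathbb E\langle a,b\rangle=0$. After scaling and rotating, assume also that $\mathbb E|a|^2=1$ and $\operatorname{Cov}b=\operatorname{diag}(\mu_i)$, with $\max_i\mu_i=1$ and $\sum_i\mu_i=\rho$.

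For $t\ge0$, put $r_i=1/(1+t\mu_i)$ and $c=1/(1+t)$. Let $D(t)=\mathbb Ee^{-t|b|^2/2}=\prod_ir_i^{1/2}$, and let $\mathbb E_t$ be expectation under the density $e^{-t|b|^2/2}/D(t)$. Then

$$
\mathbb E\frac{\langle a,b\rangle^2}{|b|^2}=\frac12\int_0^\infty D(t)\,\mathbb E_t\langle a,b\rangle^2\,dt .
$$

Write $a$ as a linear function of $b$ plus an independent Gaussian. This shows that the tilted law is centered Gaussian, with

$$
\operatorname{Cov}_tb=\operatorname{diag}(\mu_ir_i)\preceq cI,\qquad\mathbb E_t|a|^2\le1,\qquad\mathbb E_ta_ib_i=r_i\,\mathbb Ea_ib_i .
$$

Isserlis' formula, followed by Bessel's inequality for the orthogonal variables $b_j$, gives

$$
\operatorname{Var}_t\langle a,b\rangle\le\sum_i\mathbb E_ta_i^2\,\mathbb E_tb_i^2+\sum_{i,j}(\mathbb E_ta_ib_j)^2\le2c .
$$

Since $\sum_i\mathbb Ea_ib_i=0$ and $0\le r_i-c\le tc$, Cauchy–Schwarz gives

$$
(\mathbb E_t\langle a,b\rangle)^2=\Big(\sum_i(r_i-c)\,\mathbb Ea_ib_i\Big)^2\le\sum_i\mu_i(r_i-c)^2\le tc\sum_i\mu_i(r_i-c).
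$$

Let $H(t)=(1+t)^{\rho/2}D(t)$. Then $H(0)=1$ and $-2H'/H=\sum_i\mu_i(r_i-c)\ge0$. In particular,

$$
D(t)\le(1+t)^{-\rho/2}.\tag{4}
$$

The integral above is therefore at most

$$
\int_0^\infty\frac{H(t)\,dt}{(1+t)^{\rho/2+1}}+\int_0^\infty\frac{t\,(-H'(t))\,dt}{(1+t)^{\rho/2+1}}\le\frac2\rho+\sup_{t\ge0}\frac t{(1+t)^{\rho/2+1}} .
$$

With $x=\ln(1+t)\ge t/(1+t)$, the last fraction is at most $xe^{-\rho x/2}\le2/(e\rho)$. ∎

**Lemma 11.** *In a link with $2\le m\le k$ particles, every bounded $h$ with $\mathbb Eh(\theta_1)=0$ satisfies*

$$
\mathbb E[h(\theta_1)h(\theta_2)]\le\lambda_m\,\mathbb Eh(\theta_1)^2,\qquad\lambda_m=\min\Big\{\frac23,\ \frac3{m(m-1)}\Big\}.
$$

*Proof.* We begin with the second bound. Take $\Phi$, $\phi_i$ and $b_i$ as in (3), and $\mu$ and $M$ as in Lemma 9. Since $h$ is centered, $\operatorname{tr}(\Phi M)=\sum_i\phi_i\,\mu(i\in S)=0$. Put

$$
v=\operatorname{tr}(\Phi M\Phi)=\sum_i\phi_i^2\,\mu(i\in S).
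$$

Using (3) in every slot, and then (1),

$$
\mathbb E[h(\theta_1)h(\theta_2)]=\frac{\sum_{i\ne j}\phi_i\phi_j\,\mu(i,j\in S)}{m(m-1)}=\frac{\operatorname{Var}_\mu(\sum_{i\in S}\phi_i)-v}{m(m-1)}\le\frac v{m(m-1)}.\tag{5}
$$

Let $a=M^{1/2}\Phi u$ and $b=M^{1/2}u$. Then $v=\int h\langle a,b\rangle\,d\nu$ and $\int h^2|b|^2d\nu=m\,\mathbb Eh(\theta_1)^2$. By Cauchy–Schwarz,

$$
v^2\le m\,\mathbb Eh(\theta_1)^2\cdot J,\qquad J=\int\frac{\langle a,b\rangle^2}{|b|^2}\,d\nu,\tag{6}
$$

where $0/0=0$. We bound $J$ by conditioning on $\Sigma$ under $\nu$. For a good particle, $\mathbb E[|b|^2\mid\Sigma]\ge24m/25$ and $\rho\ge12m/13$. There are three contributions.

- The conditional mean of $\langle a,b\rangle$ is $\operatorname{tr}(\Phi M\Sigma)$. It has mean zero and variance at most $\|\Phi M\|_F^2/100\le v/100$. So the first term of Lemma 10 contributes at most $v/(96m)$.
- Since $\int|a|^2d\nu=v$, the second term contributes at most $\frac{13}{12}(2+2/e)\,v/m<2.964\,v/m$.
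- For bad particles, use $\langle a,b\rangle^2/|b|^2\le|a|^2$ and $\mathbb E[|a|^2\mid\Sigma]\le\|\Sigma\|v$. They contribute at most $\eta v\le v/(50m)$.

Thus $J\le3v/m$. Now (6) gives $v\le3\,\mathbb Eh(\theta_1)^2$, and (5) gives the second bound.

For the first bound, let $Q$ be the Markov kernel giving the law of $\theta_2$ conditional on $\theta_1$. It is reversible, and each of its rows has a $\nu$-density that is a nonnegative quadratic form with integral one. Let $q_1,q_2$ be two such forms. Given a good $\Sigma$, each is at least $24/25$ times a convex combination of squares of standard normal variables, all jointly Gaussian.

For two such variables $\xi,\zeta$, the sum and the difference are independent, and their variances add to 4. Hence

$$
\mathbb E\min(\xi^2,\zeta^2)=1-\tfrac12\,\mathbb E|\xi-\zeta|\;\mathbb E|\xi+\zeta|\ge1-2/\pi .
$$

By concavity of the minimum,

$$
\int\min(q_1,q_2)\,d\nu\ge(1-\eta)\cdot\tfrac{24}{25}\,(1-2/\pi)>\tfrac13 .
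$$

Any two rows of $Q$ are therefore within TV distance $2/3$, and $\|Q^th\|_\infty\le2(2/3)^t\|h\|_\infty$ for all $t$. Since $Q$ is self-adjoint, the spectral measure of $h$ is supported in $[-2/3,2/3]$. This proves the first bound. ∎

*Completion of the proof.* In a link with $m\ge2$ particles, let $f$ be bounded, symmetric and centered, and put $h(\theta_1)=\mathbb E[f\mid\theta_1]$. By Cauchy–Schwarz and Lemma 11,

$$
m\,\mathbb Eh^2=\mathbb E\Big[f\sum_jh(\theta_j)\Big]\le\sqrt{\mathbb Ef^2}\,\sqrt{m\,(1+(m-1)\lambda_m)\,\mathbb Eh^2}.
$$

It follows that

$$
\mathbb E\operatorname{Var}(f\mid\theta_1)=\mathbb Ef^2-\mathbb Eh^2\ge\frac{m-1}m(1-\lambda_m)\operatorname{Var}f .
$$

Applying this successively for $m=k,\dots,2$ gives

$$
\mathbb E_\pi\operatorname{Var}(f\mid\theta_1,\dots,\theta_{k-1})\ge\frac1k\prod_{m=2}^k(1-\lambda_m)\,\operatorname{Var}_\pi f .
$$

We have $1-\lambda_2=1/3$ and $\sum_{m\ge3}\lambda_m=3/2$. Also $1-x\ge4^{-x}$ on $[0,1/2]$. So the product is at least $\frac13\cdot4^{-3/2}=\frac1{24}$, and the theorem follows by symmetry. ∎

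### A.3 Proof of Theorem 4

**The initial law.** Let $\Delta=d\pi/d\nu^k$. We reveal one slot at a time, as in Barvinok (1999). By Lemma 9, $\Delta$ is a product over $m=k,\dots,1$ of factors $Y_m=u^\top Mu/m$. Here $u$ is the newly revealed vector, and $M$ is determined by the earlier ones. If all particles are good, each factor is almost surely positive, so each successive link is defined.

Condition on the earlier particles and on a good $\Sigma$. Write $Y_m=\sigma Y'$, where $\sigma=\operatorname{tr}(M\Sigma)/m$, $Y'=|b|^2/\mathbb E|b|^2$ and $b=M^{1/2}u$. The parameter $\rho$ of $b$ is at least $\max\{1,12m/13\}$.

By (4), the Laplace transform of $Y'$ is at most that of $\chi^2_\rho/\rho$. The function $y^{-1/4}$ is a positive mixture of the functions $e^{-ty}$. So, with $x=\rho/2$,

$$
\mathbb EY'^{-1/4}\le\frac{x^{1/4}\,\Gamma(x-\frac14)}{\Gamma(x)}\le\frac x{x-\frac14}\le1+\frac1\rho\le1+\frac{13}{12m}.
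$$

The second inequality uses $\Gamma(x+\frac34)\le x^{3/4}\Gamma(x)$, which follows from log-convexity.

For a good particle, $|\sigma-1|\le1/25$, so $\sigma^{-1/4}\le1-\frac14(\sigma-1)+(\sigma-1)^2$. The right side is positive for all real $\sigma$, and its mean is $1+\operatorname{Var}\sigma\le1+1/(100m)$. Hence

$$
\mathbb E\big[Y_m^{-1/4}\mathbf 1_{\rm good}\mid\text{earlier particles}\big]\le e^{5/(4m)}.
$$

Multiplying over $m$ gives $\mathbb E_{\nu^k}[\Delta^{-1/4}\mathbf 1_{\text{all good}}]\le(ek)^{5/4}$. By Markov's inequality,

$$
\nu^k(\Delta<1/\beta)\le\varepsilon/8+k\eta_0\le\varepsilon/4 .
$$

At a cost of $\varepsilon/4$ in TV distance, we may therefore condition the initial state on $\Delta\ge1/\beta$. Its density $f_0$ with respect to $\pi$ is then symmetric, with $0\le f_0\le2\beta$.

**Comparison of duels with Gibbs updates.** We prove a weak Poincaré inequality, in the manner of Andrieu et al. (2022). Fix all slots but one, and normalize the induced form so that $\int q\,d\nu=1$.

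Given a good $\Sigma$, we have $q=\sum_ia_i\xi_i^2$ with standard normal $\xi_i$, coefficients $a_i\ge0$, and $\sum_ia_i\le26/25$. Jensen's inequality gives $\mathbb E[e^{q/4}\mid\Sigma]\le(0.48)^{-1/2}<3/2$. Put $R=8\ln(5/\eta_0)$. Since $q\,\mathbf 1_{q>R}\le3e^{q/4-R/8}$, and bad particles contribute at most $\eta_0$ to $\int q\,d\nu$,

$$
\int q\,\mathbf 1_{q>R}\,d\nu\le5e^{-R/8}+\eta_0=2\eta_0 .
$$

Let primes denote evaluation at a second particle. The probability flow of a duel has density $qq'/(q+q')$ with respect to $\nu^2$, so the duel is reversible for $q\nu$. Its transition operator is positive semidefinite, because its quadratic form is

$$
\frac12\iint\frac{(qf+q'f')^2}{q+q'}\,d\nu\,d\nu' .
$$

For $0\le f\le2\beta$, split according to whether both $q$ and $q'$ are at most $R$:

$$
\operatorname{Var}_{q\nu}f=\frac12\iint qq'(f-f')^2\le2R\cdot\frac12\iint\frac{qq'}{q+q'}(f-f')^2+8\beta^2\eta_0 .
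$$

Let $P$ be the transition operator of step 2 of Algorithm 1, and let $\mathcal E(f)=\langle f,(I-P)f\rangle_\pi$. For symmetric $f$, averaging over the other slots and applying Theorem 3 gives

$$
\operatorname{Var}_\pi f\le48kR\,\mathcal E(f)+192k\beta^2\eta_0.\tag{7}
$$

**Convergence.** The density after $t$ steps is $f_t=P^tf_0$. It is symmetric and lies in $[0,2\beta]$. Put $V_t=\operatorname{Var}_\pi f_t$. Since $0\preceq P\preceq I$, we have $V_{t+1}\le V_t-\mathcal E(f_t)$. With (7), this gives

$$
V_t\le4\beta^2e^{-t/(48kR)}+192k\beta^2\eta_0 ,
$$

which is at most $\varepsilon^2$ at $t=t_{\rm iter}$. The total TV error is at most $\frac12\sqrt{V_t}+\varepsilon/4<\varepsilon$.

For Gibbs updates, Theorem 3 gives $V_t\le4\beta^2e^{-t/(24k)}$ directly. ∎

### A.4 Proof of Lemma 5

Let $y_i=\sqrt N\,C^{-1/2}x_i^{(p)}$. For a uniform index, $\mathbb Eyy^\top=I$ on the range of $C$.

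Tropp (2011, Lemma 3.3) shows that, with probability at least $1-\delta$, the randomized Hadamard transform of an $N\times r$ matrix with orthonormal columns has all row norms at most $\sqrt{r/N}+\sqrt{8\ln(N/\delta)/N}$. On this event, which involves only $X$ and the signs,

$$
\max_i|y_i|^2\le\Lambda:=2d+16\ln(N/\delta).
$$

Let $s$ be the least power of two above $1875\,\Lambda\ln(2d(d+2)^2/\eta_0^2)$. This has the stated order because $k\le d$. The matrix $\widehat\Sigma$ is an average of $s$ independent copies of $yy^\top$, so

$$
\operatorname{Var}\operatorname{tr}(B\widehat\Sigma)\le\frac1s\,\mathbb E\big[|y|^2|By|^2\big]\le\frac\Lambda s\|B\|_F^2\le\frac{\|B\|_F^2}{100}.
$$

The matrix Chernoff inequality (Tropp, 2012) gives $\Pr(\|\widehat\Sigma-I\|>\gamma)\le2d\,e^{-\gamma^2s/(3\Lambda)}$ for $0<\gamma\le1$. Taking $\gamma=1/25$ yields $\Pr({\rm bad})\le\eta_0^2/(d+2)^2$. Finally,

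$$
\mathbb E(1+\operatorname{tr}\widehat\Sigma)^2\le(1+d)^2+d/100\le(d+2)^2 .
$$

Cauchy–Schwarz now gives the second condition of Definition 2. ∎

### A.5 Proof of Theorem 6

Rounding cannot increase TV distance, so correctness follows from Theorems 1 and 4 and Lemma 5. If $F>0$ initially, it stays positive almost surely.

Group the duels into batches of at most $k$, with each pass over the slots in Algorithm 2 forming one batch. There are $O(\log^2(k/\varepsilon)+\log s+p)$ batches. Each involves at most $3k$ vectors, all of which can be generated at its start. Let $G$ be the matrix of their products $u^\top Wu'$.

**Given $G$, a batch takes time $O(k^\omega)$.** We use recursive updates in the style of Harvey (2009). If $T_Y$ is invertible and $Z$ is the complement of $Y$, the principal pivot transform of $T$ is

$$
T*Y=\begin{pmatrix}T_Y^{-1}&-T_Y^{-1}T_{Y,Z}\\T_{Z,Y}T_Y^{-1}&T_Z-T_{Z,Y}T_Y^{-1}T_{Y,Z}\end{pmatrix}.
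$$

Tucker's identity states that $\det(T*Y)_{Y'}=\det T_{Y\triangle Y'}/\det T_Y$ for all $Y'$ (see Tsatsomeros, 2000).

Let $A$ index the vectors currently in the slots. Call a matrix $T$ a *table for $A$* if $\det T_Y=\det G_{A\triangle Y}/\det G_A$ for every subset $Y$ of its indices. Then $G*A$ is a table, and so is each principal submatrix of a table. Moreover, $T*Y$ is a table for $A\triangle Y$.

A run of $m$ duels needs a table only on its candidates and on the current occupants of its slots, at most $3m$ indices in all. For $m=1$, the two weights are minors of order at most two.

For $m>1$, process the first half of the run on the appropriate submatrix, and let $Y$ be the net change in $A$. Then $\det T_Y>0$, because $F$ stays positive. Compute $T*Y$ and process the second half. The cost satisfies $c(m)\le2c(\lceil m/2\rceil)+O(m^\omega)$, so $c(k)=O(k^\omega)$.

**Part (a).** Use the subsampled law. Each $G$ costs $O(kd^2)$, which dominates $O(k^\omega)$. A fresh vector costs $O(sd)$. All the half-list vectors of one slot also cost $O(sd)$ together, since their lengths decrease geometrically. The total is

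$$
O\big(ksd\log^2(k/\varepsilon)+kd^2(\log^2(k/\varepsilon)+\log s+\log n)\big).
$$

Substituting $s$ from Lemma 5, and using $d\ln s\le d\ln d+s$, gives the stated bound.

**Part (b).** Use the dense law with $X=I_n$ and $W=L$. There are $O(\lambda)$ batches. If $U$ holds the vectors of a batch, then $G=U^\top(LU)$ takes one product with $L$ and $O(nk^{\omega-1})$ further operations. Cutting into $k\times k$ blocks, the product $LU$ costs $O(n^2k^{\omega-2})$ for a dense kernel and $O(ndk^{\omega-2})$ for a rank-$d$ factorization. ∎

### A.6 Proof of Proposition 7

**(a)** We reduce from testing the rank of a Wishart matrix, following Braverman et al. (2020) and Swartworth and Woodruff (2023). Let $A=ZZ^\top$, where $Z$ is a $k\times r$ standard Gaussian matrix and $r\in\{k-1,k\}$. Let $L=\operatorname{Diag}(A,\tau,0)$ with $\tau>0$.

If $r=k-1$, an exact sample always contains item $k+1$. If $r=k$, it does so with probability tending to zero as $\tau\to0$. For small $\tau$, the sampler therefore distinguishes the two cases with advantage greater than $0.45$.

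Suppose it makes $t\le k/4$ queries. For a unit vector $v$, rotation invariance gives $Av=av+\sqrt a\,z$, where $a\sim\chi^2_r$ and $z$ is standard Gaussian on $v^\perp$. The remainder $A-Avv^\top A/a$ is Wishart on $v^\perp$ with $r-1$ degrees of freedom. These three objects are independent, and further queries to $A$ amount to queries to the remainder.

By induction, the transcript is a function of independent variables $\chi_r^2,\dots,\chi^2_{r-t+1}$ and of other independent randomness whose law does not depend on $r$.

The likelihood ratio of $\chi^2_{m+1}$ to $\chi^2_m$ is $\sqrt a/\mathbb E\sqrt a$. Hölder's inequality gives $(\mathbb E\sqrt a)^2\ge(\mathbb Ea)^3/\mathbb Ea^2=m^2/(m+2)$. So the joint likelihood ratio has second moment at most

$$
\prod_{m=k-t}^{k-1}\frac{m+2}m=\frac{k(k+1)}{(k-t)(k-t+1)}\le\frac{16}9 .
$$

The two transcripts are then within TV distance $\frac12\sqrt{7/9}<0.45$, a contradiction.

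**(b)** Take $W=I$ and $X=\operatorname{Diag}(I_{k-1},E)$, where $E$ has a single nonzero entry at a uniformly random position. Exactly one set has positive probability, and it reveals the row of that entry. An algorithm that reads $t$ entries names this row with probability at most

$$
\frac t{(n-k+1)(d-k+1)}+\frac1{n-k+1}.
$$

This must be at least $3/4$, so $t=\Omega(nd)$.

**(c)** Let $L$ be the direct sum of $k$ copies of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The $k$-NDPP is uniform on unions of $k/2$ blocks. The indicator that the first block is present has variance $1/4$. That block can leave only when both of its items are deleted, so the Dirichlet form of the indicator is at most $\frac12\binom k2^{-1}$. The spectral gap is thus at most $4/(k(k-1))$. ∎

### A.7 Proof of Proposition 8

**Estimating the mean size.** Let $A$ be accretive and $B=A(I+A)^{-1}$. Substituting $x=(I+A)y$ shows that $|Bx|^2\le x^\top Bx$. Hence $\|B\|\le1$ and $\|B\|_F^2\le\operatorname{tr}B$.

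Apply this to $K=L(I+L)^{-1}$, whose trace is $\bar k$. For a vector $z$ of independent signs, the estimator $z^\top Kz$ of Hutchinson (1989) has mean $\bar k$ and variance at most $2\|K\|_F^2\le2\bar k$. Compute $O(\log(1/\delta))$ independent copies to additive error $1/2$, and round their median to a nonnegative integer $c$. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-\delta/4$,

$$
|c-\bar k|\le3\sqrt{\bar k}+1.\tag{8}
$$

To compute these values, draw one covariance $\Sigma$ from the subsampled law. By Appendix A.4, $s=\widetilde O(d)$ makes it good with probability at least $1-\delta/2$, counting the choice of signs. In time $\widetilde O(d^\omega)$, form $\Sigma$ and $\widetilde Q=W(I+\Sigma W)^{-1}$.

With $Q=W(I+CW)^{-1}$, we have $K=XQX^\top$ and $Q=\widetilde Q+\widetilde Q(\Sigma-C)Q$. Therefore

$$
K=\sum_{j<J}X\big(\widetilde Q(\Sigma-C)\big)^j\widetilde QX^\top+X\big(\widetilde Q(\Sigma-C)\big)^JQX^\top .
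$$

Because $\Sigma$ is good, we can write $\Sigma-C=\Sigma^{1/2}E\Sigma^{1/2}$, $X=V\Sigma^{1/2}$ and $\Sigma^{1/2}=V'X$, with $\|E\|\le1/24$ and $\|V\|\|V'\|\le2$. The matrix $B=\Sigma^{1/2}\widetilde Q\Sigma^{1/2}$ has norm at most one, by the first paragraph with $A=\Sigma^{1/2}W\Sigma^{1/2}$.

The remainder equals $V(BE)^JV'K$ and has norm at most $2\cdot24^{-J}$. So $J=O(\log n)$ terms suffice. Each further term is applied to $z$ in time $O(nd)$, using $C=X^\top X$ in factored form.

**Sampling.** The generating function of $|S|$ is proportional to $\det(I+tL)$. The eigenvalues of $L$ have nonnegative real parts, so this polynomial factors into linear and quadratic polynomials with nonnegative coefficients. Thus $|S|$ is a sum of independent variables in $\{0,1,2\}$, and its variance is at most $2\bar k$.

By (8), $c+1=\Theta(\bar k+1)$. Take $w=\lceil c_0\sqrt{c+1}\,\ln(1/\varepsilon)\rceil$ for a large absolute constant $c_0$. Then $w\ge2$ and $w^2\ge c$, and Bernstein's inequality gives $\Pr(\big||S|-c\big|>w)\le\varepsilon/4$.

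Preprocess $\operatorname{Diag}(X,I_{2w^2})$ as in Theorem 6(a), with failure probability $\delta/4$. Since $w^2=\widetilde O(d)$, this takes time $\widetilde O(nd)$.

In a sample of size $w^2+c$ from the kernel $\operatorname{Diag}(L,I_{2w^2})$, the real part $S$ has probability proportional to $\det(L_S)\,b(|S|-c)$, where

$$
b(t)=\binom{2w^2}{w^2+t}\Big/\binom{2w^2}{w^2}.
$$

The function $b$ is even, nonincreasing in $|t|$, and at most one. Also

$$
b(w)=\prod_{i=1}^w\Big(1-\frac w{w^2+i}\Big)\ge\Big(1-\frac1w\Big)^w\ge\frac14 .
$$

Reject $S$ if $\big||S|-c\big|>w$, and otherwise accept it with probability $b(w)/b(|S|-c)$. With exact proposals, each trial succeeds with probability at least $3/16$, and an accepted set follows the NDPP conditioned on $\big||S|-c\big|\le w$.

Allow $J'=O(\log(1/\varepsilon))$ trials, so that all fail with probability at most $\varepsilon/4$. Generate each proposal by Theorem 6(a) with accuracy $\varepsilon/(4J')$. The total TV error is at most $3\varepsilon/4$, and the time is $\widetilde O((w^2+c)(d+2w^2)^2)=\widetilde O((\bar k+1)d^2)$. ∎
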